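# A short convergence proof for the PGUN algorithm for feasibility problems with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Projected-Gradient Underdetermined Newton-like (PGUN) algorithm of Andreani, Júdice, Martínez and Martini seeks a feasible point of a mathematical program with complementarity constraints. We give a short, self-contained proof of its convergence theorems. For continuously differentiable data, every cluster point is stationary for the natural merit function, and it is a solution if the Jacobian there has full row rank. In that case the whole sequence converges, provided that minimum-norm Newton directions are used and that the line-search point is eventually taken as the next iterate. The rate is superlinear if the centering and step-to-boundary parameters tend to 0 and 1, respectively. It is quadratic if they do so as fast as the residual vanishes and the Jacobian is locally Lipschitz. One scalar identity replaces the two long matrix arguments of the original analysis.

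*Keywords:* Complementarity problems, Underdetermined nonlinear systems, Interior-point methods, Projected gradients, Convergence rates.

## 1. Introduction

The feasible points of a Mathematical Program with Complementarity Constraints (MPCC) [12] are the solutions of a Horizontal Nonlinear Complementarity Problem

$$
H(x,y,w)=0,\qquad x_iw_i=0\ \ (i=1,\dots,n),\qquad x\ge 0,\quad w\ge 0. \tag{1}
$$

Here $x,w\in\mathbb R^n$, $y\in\mathbb R^m$, and $H:\mathbb R^{2n+m}\to\mathbb R^r$ is continuously differentiable, with $r\le n+m$. When $r<n+m$ the system is underdetermined, and its solutions are typically not isolated.

Andreani, Júdice, Martínez and Patrício studied the natural merit function for complementarity problems in [2] and gave an algorithm for the square case in [3]. Andreani, Júdice, Martínez and Martini [1] extended that algorithm to (1) under the name PGUN, and established its global and fast local convergence. We know of no other proof of their results. Related later work concerns different algorithms: an inexact Newton method for horizontal complementarity [4], a projected-gradient method for linear least squares over the complementarity set [14], and a Newton restoration within an augmented Lagrangian method [7].

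Two arguments account for much of the length of the analysis in [1]. The first is a rank count, in three cases, which shows that a stationary point with full row-rank Jacobian is a solution. The second shows that the steplength to the boundary is asymptotically at least one, by block elimination in the normal equations and Neumann series. In addition, convergence of the whole sequence is obtained by an induction and a Cauchy estimate, and most of the global theorem is referred to [3].

We will derive both the rank statement and the steplength statement from one fact, Lemma 2.1: *if no complementary pair is $(0,0)$, the linearized complementarity equations alone make the Newton direction feasible.* Convergence of the whole sequence will follow from the monotonicity of a single quantity. The global theorem will be proved in full, and no result of [1, 2, 3] will be used.

The techniques have well-known precedents. Steplength bounds drawn from the linearized complementarity equations are classical for square primal-dual systems, and Lemma 2.1 is a variant of the estimates of El-Bakry, Tapia, Tsuchiya and Zhang [9] and of Yamashita and Yabe [15]. The usual derivation divides by $x_iw_i$ and asks which variable vanishes at the solution. The form given here does neither, so it also applies at boundary points that are not known to be solutions. This is what lets it replace both arguments of [1]. The line search of PGUN is of the Li–Fukushima type [11], and we treat it by the standard rejected-step argument [6]. Controlling the length of a trajectory by the decrease of a residual is an old device, found in various forms in [5, 10]. For Newton's method on underdetermined systems without bounds, see [8, 13].

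Our theorems are numbered as in [1], and each contains its counterpart there. Some hypotheses turn out to be unnecessary:

- Convergence of the whole sequence needs no Lipschitz condition, no lower bound on the parameter $c_{\rm big}$, and no assumption that $\tau_k\to1$.
- Superlinear convergence needs no Lipschitz condition.
- The bound $\sigma_k\le 1/6$ may be replaced by $\sigma_k\le\sigma$ for any fixed $\sigma<1$.

Section 2 contains the lemma and the result on stationary points. Section 3 states the algorithm and proves global convergence. Section 4 treats local convergence, and Section 5 concludes.

**Notation.** We write $z=(x,y,w)$, $d=(d_x,d_y,d_w)$, $X=\operatorname{diag}(x)$ and $\Omega=\{z: x\ge0,\ w\ge0\}$. The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$, and $P_\Omega$ is the projection onto $\Omega$. If $A$ has full row rank, then $A^\dagger=A^\top(AA^\top)^{-1}$, and $A^\dagger b$ is the minimum-norm solution of $Ad=b$.

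## 2. Feasible directions and stationary points

Define

$$
F(z)=\begin{bmatrix}H(z)\\ Xw\end{bmatrix},\qquad f(z)=\|F(z)\|^2,\qquad g(z,\eta)=P_\Omega(z-\eta\nabla f(z))-z .
$$

Problem (1) asks for a zero of $F$ in $\Omega$. A point $z\in\Omega$ is *stationary* if $\nabla f(z)^\top(z'-z)\ge0$ for all $z'\in\Omega$. Let $z\in\Omega$ and $\eta>0$. The variational characterization of the projection shows that $z$ is stationary if and only if $g(z,\eta)=0$, and that

$$
\nabla f(z)^\top g(z,\eta)\le-\|g(z,\eta)\|^2/\eta. \tag{2}
$$

Row $r+i$ of $F'(z)$ vanishes when $x_i=w_i=0$. Hence, for $z\in\Omega$,

$$
F'(z)\text{ has full row rank}\quad\Longrightarrow\quad x_i+w_i>0\ \text{ for all } i. \tag{3}
$$

**Lemma 2.1.** *Let $z\in\Omega$ and $M>0$ satisfy $x_i+w_i\ge 1/M$ for all $i$. Let $d$ satisfy*

$$
\mu_i:=x_iw_i+w_i(d_x)_i+x_i(d_w)_i\ge0,\qquad i=1,\dots,n.
$$

*Then $z+\alpha d\in\Omega$ for $0\le\alpha\le 1/(1+2M\|d\|)$.*

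*Proof.* Write $u=d_x$, $v=d_w$ and $\theta=2M\|d\|$. For each $i$,

$$
(x_i+w_i)(x_i+u_i)=\mu_i+x_i(x_i+u_i-v_i)\ge-2\|d\|\,x_i .
$$

Dividing by $x_i+w_i$ gives $x_i+u_i\ge-\theta x_i$. Thus $(1+\theta)x+u\ge0$ and, by symmetry, $(1+\theta)w+v\ge0$. So $z+d/(1+\theta)$ lies in the convex set $\Omega$. ∎

**Theorem 2.1.** *Let $\bar z\in\Omega$ be stationary.*

*(a) If $H(\bar z)=0$, or if $H'_y(\bar z)$ has full row rank, then $F(\bar z)=0$.*

*(b) If $F'(\bar z)$ has full row rank, then $F(\bar z)=0$.*

*Proof.* (a) Since $y$ is free, $H'_y(\bar z)^\top H(\bar z)=0$. So $H(\bar z)=0$ under either hypothesis. Stationarity with $z'=(0,\bar y,\bar w)$ then gives $0\le-2\sum_i(\bar x_i\bar w_i)^2$.

(b) Choose $d$ with $F'(\bar z)d=-F(\bar z)$. By (3) and Lemma 2.1, with $\mu=0$, we have $\bar z+\alpha d\in\Omega$ for some $\alpha>0$. Hence $0\le\nabla f(\bar z)^\top d=-2\|F(\bar z)\|^2$. ∎

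## 3. The PGUN algorithm and global convergence

We recall the method of [1], where $\sigma_k$ is restricted to $[0,1/6]$.

**PGUN Algorithm**

**Step 0.** *Parameters.* Fix $\tau,\sigma\in(0,1)$, $\beta\in(0,\frac12)$, $\rho>0$, $0<\bar\eta_1<\bar\eta_2$, $0<c_{\rm small}<\min\{1,c_{\rm big}\}$, and numbers $\gamma_k>0$ with finite sum $\gamma$. Start from $z^0\in \operatorname{Int}(\Omega)$. Iteration $k$ uses $\sigma_k\in[0,\sigma]$, $\tau_k\in[\tau,1)$ and $\eta_k\in[\bar\eta_1,\bar\eta_2]$.

**Step 1.** *Stopping test.* Stop if $g(z^k,\eta_k)=0$.

**Step 2.** *Newton direction.* With $\mu^k\ge0$ and $\|\mu^k\|_\infty\le\sigma_k (x^k)^\top w^k/n$, try to solve

$$
F'(z^k)d^k=-F(z^k)+p^k,\qquad p^k=\begin{bmatrix}0\\ \mu^k\end{bmatrix}. \tag{4}
$$

If there is no solution, or if $\|d^k\|>c_{\rm big}$, go to Step 4.

**Step 3.** *Step to the boundary.* Set

$$
\alpha_k^{\rm break}=\sup\{\alpha\ge0: z^k+\alpha d^k\in\Omega\},\qquad \alpha_k^{\max}=\min\{1,\tau_k\alpha_k^{\rm break}\}.
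$$

If $\alpha_k^{\max}>c_{\rm small}\min\{1,\|d^k\|\}$, go to Step 5.

**Step 4.** *Gradient direction.* Set $d^k=g(z^k,\eta_k)$ and $\alpha_k^{\max}=\tau_k$.

**Step 5.** *Backtracking.* Starting from $\alpha=\alpha_k^{\max}$, replace $\alpha$ by a number in $[\beta\alpha,(1-\beta)\alpha]$ until

$$
\|F(z^k+\alpha d^k)\|\le\|F(z^k)\|-\rho\|\alpha d^k\|^2+\gamma_k. \tag{5}
$$

Call the accepted value $\alpha_k$.

**Step 6.** *Update.* Take any $z^{k+1}\in\Omega$ with $\|F(z^{k+1})\|\le\|F(z^k+\alpha_kd^k)\|$.

An iteration is a *gradient iteration* if it visits Step 4, and a *Newton iteration* otherwise. In [1] the iterates are kept in $\operatorname{Int}(\Omega)$. Theorem 3.1 shows that this is always possible, but the convergence proofs do not need it.

By the Cauchy–Schwarz inequality,

$$
\|p^k\|\le\sigma_k\,(x^k)^\top w^k/\sqrt n\le\sigma_k\|F(z^k)\|. \tag{6}
$$

**Theorem 3.1.** *If $z^k\in\Omega$ and $g(z^k,\eta_k)\ne0$, then iteration $k$ is well defined. The point $z^k+\alpha_kd^k$ is admissible at Step 6, and it lies in $\operatorname{Int}(\Omega)$ if $z^k$ does. Moreover, if $\lim_{k\in K_1}z^k=z^*$ for an infinite set $K_1$, then:*

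1. *$z^*$ is stationary.*
2. *If $F'(z^*)$ has full row rank, then $F(z^*)=0$.*
3. *If $K_1$ contains infinitely many Newton iterations, then $F(z^*)=0$.*

*Proof.* Since $\tau_k<1$, every trial point has the form $(1-t)z^k+tz'$ with $z'\in\Omega$ and $0\le t<1$. It therefore lies in $\Omega$, and in $\operatorname{Int}(\Omega)$ if $z^k$ does. Backtracking terminates because $\gamma_k>0$ makes (5) true for all small $\alpha$.

For an infinite sequence, (5) and Step 6 give $\rho\sum_k\|\alpha_kd^k\|^2\le\|F(z^0)\|+\gamma$. Hence $\alpha_kd^k\to0$.

If $F(z^*)=0$, then $z^*$ minimizes $f$ and all three items hold. Assume that $F(z^*)\neq0$, and let $K\subset K_1$ be any infinite set of iterations of a single type. The directions $d^k$, $k\in K$, are bounded, by Step 2 or by the continuity of $g$. Passing to a subset, we may assume that $d^k\to d$ and $\eta_k\to\eta>0$ along $K$. We claim that

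$$
\nabla f(z^*)^\top d\ge0. \tag{7}
$$

This is clear if $d=0$. Otherwise $\alpha_k\to0$ along $K$, while $\alpha_k^{\max}\ge\min\{\tau,c_{\rm small},c_{\rm small}\|d^k\|\}$ stays away from zero. So, for large $k\in K$, Step 5 rejected some $t_k\in(0,\alpha_k/\beta]$, and

$$
\frac{\|F(z^k+t_kd^k)\|-\|F(z^k)\|}{t_k}>-\rho\, t_k\|d^k\|^2 .
$$

Near $z^*$ the function $\|F\|$ is continuously differentiable, with gradient $\nabla f/(2\|F\|)$. Since $t_k\to0$, the mean value theorem gives (7).

At a Newton iteration, (4) and (6) give

$$
\nabla f(z^k)^\top d^k=2F(z^k)^\top\big(p^k-F(z^k)\big)\le-2(1-\sigma)f(z^k).
$$

If $K$ consisted of Newton iterations, the limit of this inequality would contradict (7). So $K_1$ contains only finitely many of them, which proves item 3.

We may therefore take $K$ to consist of gradient iterations. Then $d=g(z^*,\eta)$, and (2) and (7) force $d=0$. This proves item 1. Item 2 follows from Theorem 2.1(b). ∎

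## 4. Local convergence

As in [1], we assume throughout this section that Step 2 returns the minimum-norm solution of (4) whenever a solution exists. We write $\phi_k=\|F(z^k)\|$.

### 4.1. The steplength to the boundary

**Theorem 4.1.** *Let $z^*$ solve (1), and let $F'(z^*)$ have full row rank. There are $\varepsilon_0,C>0$, independent of $k$ and $\mu^k$, with the following property. If $\|z^k-z^*\|\le\varepsilon_0$, then (4) is solvable, and its minimum-norm solution satisfies*

$$
\|d^k\|\le C\phi_k,\qquad \alpha_k^{\rm break}\ge\frac1{1+C\phi_k}. \tag{8}
$$

*In particular, for each $\delta\in(0,1)$, we have $\alpha_k^{\rm break}\ge\delta$ whenever $z^k$ is close enough to $z^*$.*

*Proof.* By (3) and continuity, there are $\varepsilon_0>0$ and $M\ge1$ such that, for $\|z-z^*\|\le\varepsilon_0$, the matrix $F'(z)$ has full row rank, $\|F'(z)^\dagger\|\le M$, and $x_i+w_i\ge1/M$ for all $i$. By (6), $\|d^k\|\le2M\phi_k$. The last $n$ equations of (4) allow us to apply Lemma 2.1, which gives (8) with $C=4M^2$. The final assertion holds because $F$ is continuous and $F(z^*)=0$. ∎

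### 4.2. Convergence of the iterates

**Theorem 4.2.** *Let $z^*$ be a cluster point of a PGUN sequence, and let $F'(z^*)$ have full row rank. Suppose that $z^{k+1}=z^k+\alpha_kd^k$ for all large $k$. Then $z^k\to z^*$ and $F(z^*)=0$. Moreover, there are $c\in(0,1)$ and $\kappa>0$ such that every sufficiently late iteration is a Newton iteration with $\alpha_k=\alpha_k^{\max}$ and*

$$
\phi_{k+1}\le(1-c)\phi_k,\qquad \|z^k-z^*\|\le\kappa\phi_k. \tag{9}
$$

*Proof.* By Theorem 3.1, $F(z^*)=0$, so Theorem 4.1 applies. Put $c=(1-\sigma)\tau/2$, $\kappa=C/c$ and

$$
\omega_k=\max\{\|F'(z)-F'(z^k)\| : z\in\Omega,\ \|z-z^k\|\le C\phi_k\}.
$$

Suppose that $\|z^k-z^*\|\le\varepsilon_0$. Let $d^k$ be the Newton direction, and let $\alpha=\min\{1,\tau_k\alpha_k^{\rm break}\}$. By (8),

$$
\tau_k-C\phi_k\le\alpha\le1. \tag{10}
$$

Using (4) and the mean value inequality, and then (6), (8) and (10), we obtain

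$$
\|F(z^k+\alpha d^k)\|\le\|(1-\alpha)F(z^k)+\alpha p^k\|+\omega_k\|d^k\|\le q_k\phi_k,
$$

where

$$
q_k=1-(1-\sigma_k)\tau_k+C(\phi_k+\omega_k). \tag{11}
$$

Both $\phi_k$ and $\omega_k$ depend only on $z^k$, and they tend to zero as $z^k$ approaches $z^*$. By (8), (10) and (11), there is therefore an $\varepsilon\in(0,\varepsilon_0]$, independent of $k$, such that $\|z^k-z^*\|\le\varepsilon$ implies

$$
\|d^k\|\le c_{\rm big},\qquad \alpha>c_{\rm small}\|d^k\|,\qquad q_k\le1-c,\qquad \rho\|d^k\|^2\le c\phi_k .
$$

The first two inequalities make iteration $k$ a Newton iteration. The last two show that its first trial step satisfies (5). If $k$ is also large enough for the update rule to hold, then

$$
\phi_{k+1}\le q_k\phi_k\le(1-c)\phi_k,\qquad \|z^{k+1}-z^k\|\le C\phi_k\le\kappa(\phi_k-\phi_{k+1}). \tag{12}
$$

Now consider

$$
V_k=\|z^k-z^*\|+\kappa\phi_k .
$$

For large $k$, (12) shows that $V_k\le\varepsilon$ implies $V_{k+1}\le V_k$. Since a subsequence of $\{V_k\}$ tends to zero, the whole sequence is eventually nonincreasing and tends to zero. Thus $z^k\to z^*$, and the conclusions of the preceding paragraph hold for all large $k$. Summing the step bound in (12) from $k$ to infinity gives $\|z^k-z^*\|\le\kappa\phi_k$. ∎

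### 4.3. Superlinear and quadratic rates

**Theorem 4.3.** *Assume the hypotheses of Theorem 4.2.*

*(a) If $\sigma_k\to0$ and $\tau_k\to1$, then $z^k\to z^*$ Q-superlinearly.*

*(b) Suppose that $F'$ is Lipschitz continuous on a neighborhood of $z^*$ in $\Omega$, and that there are $c_1,c_2>0$ with $\sigma_k\le c_1\phi_k$ and $1-\tau_k\le c_2\phi_k$ for all large $k$. Then $z^k\to z^*$ Q-quadratically.*

*Proof.* Since $F$ is continuously differentiable and $F(z^*)=0$, there is $B>0$ with $\phi_k\le B\|z^k-z^*\|$ for large $k$. By (9), (11) and (12), for large $k$,

$$
\|z^{k+1}-z^*\|\le\kappa\phi_{k+1}\le\kappa B\,q_k\|z^k-z^*\|,\qquad q_k\le\sigma_k+(1-\tau_k)+C(\phi_k+\omega_k).
$$

In case (a), $q_k\to0$. In case (b), $\omega_k\le LC\phi_k$ for large $k$, where $L$ is the Lipschitz constant. Hence $q_k=O(\phi_k)=O(\|z^k-z^*\|)$. ∎

**Remark.** The quantitative bound (10) also repairs a step in [1]. The proof of the quadratic rate given there bounds $\max\{\sigma_k,1-\alpha_k^{\max}\}$ by $\max\{\sigma_k,1-\tau_k\}$, and this can fail arbitrarily close to a regular solution. Take $n=r=1$, $m=0$, $H(x,w)=w-1$ and $\sigma_k=0$. At a point with $x>0$ and $0<w<1$, the Newton direction is $(-x/w,\,1-w)$. So $\alpha_k^{\rm break}=w$, and $1-\alpha_k^{\max}=1-\tau_kw>1-\tau_k$. By (10), the excess is at most $C\phi_k$, which does not affect the rate.

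## 5. Conclusions

The convergence theory of PGUN uses complementarity essentially through Lemma 2.1. At a stationary point with full row-rank Jacobian, the lemma makes the Newton direction feasible, so the residual must vanish. Near such a point, it bounds the truncation of the minimum-norm Newton step in terms of the residual. The rest is the usual analysis of a damped Newton method.

The algorithm is unchanged, and we refer to [1] for its numerical behavior. The experiments there use the constant values $\tau_k=0.9995$ and $\sigma_k=1/\sqrt{2n+m}$. These values fall outside the hypotheses of the original Theorem 4.2, but they are allowed in the version proved here.
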